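\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Fair}{\textsc{Fair}}

\begin{document}

\title{The Limits of Weighted Envy-Freeness in House Allocation:\\ A Dichotomy, and the Hardness of Zero-Cost Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In house allocation, each of $n$ agents must receive one of $m\ge n$ houses. Dai, Chen, Wu, Xu and Zhang showed that, for non-negative utilities, the existence of a weighted envy-free allocation can be decided in polynomial time. We determine how far this extends. For every set of utility values and every family of non-decreasing functions used in place of division by a weight, the problem is either polynomial-time solvable or NP-complete, according to an explicit condition on two functions and four values. In particular, it is tractable for chores with positive costs, but NP-complete for chores with costs in $\{0,1,2\}$ and weights in $\{1,2\}$. It is also NP-complete for non-negative utilities when subsidies are prescribed in advance.

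We then study approximation for chores, on instances that have a weighted envy-free allocation. Let $\rho>1$ be a fixed rational ratio between the largest and smallest weights, and assume $\mathrm{P}\ne\mathrm{NP}$. When $m=n$, the best envy factor achievable in polynomial time is exactly $\rho$. For general $m$, the factor $\rho^{O(\log n)}$ is achievable, and $\rho^{(\log n)^{1-\epsilon}}$ is not, for any constant $\epsilon\in(0,1)$.
\end{abstract}

\section{Introduction}

House allocation models situations in which every agent must end up with exactly one item, be it an apartment, an office or a duty~\cite{HZ79}. An allocation is envy-free if nobody would rather have somebody else's item. Such allocations may fail to exist, but Gan et al.~\cite{GSV19} showed how to find one in polynomial time whenever there is one. Their algorithm repeatedly discards houses for which too many agents compete.

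Dai et al.~\cite{Dai24} brought unequal entitlements into this model. Each agent has a weight, and the value of a house is divided by the weight of its holder before houses are compared. For non-negative utilities, they gave a polynomial-time algorithm that finds a weighted envy-free (WEF) allocation if one exists. It discards agent--house pairs in place of houses. Its analysis rests on the observation that two agents who compete for a house, and value it positively, must have equal weights~\cite[Lemma~3.3]{Dai24}.

Without weights, envy depends only on rankings, so one algorithm handles goods, chores and any mixture of the two. With weights, the sign of a utility matters. A good looks better in the hands of a light agent, a chore looks better in the hands of a heavy agent, and an item of value zero looks the same in any hands. Division is also only one way of accounting for entitlements: a housing authority might, for instance, add a fixed allowance for large families. It is natural to ask which of these variants remain tractable.

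In this article, we answer this question for all sets of utility values and all monotone adjustments. The model of Dai et al.\ turns out to lie on the boundary of tractability. The problem becomes NP-complete if a single negative number is added to the permitted utilities $[0,\infty)$, and also if these utilities are replaced by their mirror image $(-\infty,0]$.

\subsection{Our Results}

We let each agent have a \emph{scale}, a non-decreasing function that is applied to the value of the house she holds. Weight $w$ corresponds to the scale $x\mapsto x/w$.

\smallskip\noindent
\textbf{Result 1} (Theorem~\ref{thm:dichotomy})\textbf{.}
For every set of utility values and every family of scales, deciding whether an envy-free allocation exists under the scales is NP-complete if two scales form a \emph{conflict} (Definition~\ref{def:conflict}), even when $m=n$. Otherwise it takes polynomial time.
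\smallskip

Informally, a conflict means that an agent with the first scale can leave a house to an agent with the second scale and accept a worse one without envy, while the second agent can have a claim to that house. The tractable side includes the problems solved in~\cite{GSV19,Dai24}. Table~\ref{tab:results} lists some consequences. The hardness construction also limits what can be done in the original model: with non-negative utilities and weights given in the input, the smallest possible maximum weighted envy is NP-hard to approximate within a factor $2^n$ (Corollary~\ref{cor:additive}).

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
Utilities & Entitlements & Complexity\\ \hline
$[0,\infty)$ & arbitrary weights & P \cite{Dai24}\\
$(-\infty,0)$ & arbitrary weights & P\\
$\{-1,0,1\}$ & arbitrary weights & P\\
$\{-2,-1,0\}$ & weights $1,2$ & NP-complete\\
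$\{-1,0,1,2\}$ & weights $1,2$ & NP-complete\\
$\{0,1,2,3\}$ & weights $1,2$ with respective subsidies $0,1$ & NP-complete
\end{tabular}
\caption{Deciding weighted envy-freeness (Corollaries~\ref{cor:weights} and~\ref{cor:subsidy}).}
\label{tab:results}
\end{table}

For chores, we ask how close an efficient algorithm can come to weighted envy-freeness on instances where a WEF allocation exists. Let $\rho$ be the ratio of the largest weight to the smallest. The next two lower bounds assume $\mathrm{P}\ne\mathrm{NP}$. They hold for each fixed rational $\rho>1$ and use only the weights $1$ and $\rho$.

\smallskip\noindent
\textbf{Result 2} (Theorem~\ref{thm:square})\textbf{.}
For chores with $m=n$, the best envy factor achievable in polynomial time is exactly $\rho$.

\smallskip\noindent
\textbf{Result 3} (Theorems~\ref{thm:lower} and~\ref{thm:upper})\textbf{.}
For chores with general $m$, the factor $\rho^{(\log n)^{1-\epsilon}}$ is not achievable in polynomial time for any constant $\epsilon\in(0,1)$, whereas $\rho^{5\log n+2}$ is.
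\smallskip

Thus, with spare houses, two distinct weights rule out every constant factor, however close they are. The lower bound uses a grid of agents that can absorb a demand made at any one point, but not demands made at most points simultaneously. The upper bound shrinks a Hall violator through a sequence of minimum cuts until the remaining houses can safely be discarded.

\subsection{Other Related Works}

The closest hardness result that we know is due to Liu and Xiao~\cite{LX25}. For non-negative utilities, they proved NP-hardness of house allocation under a different notion, in which each comparison may be satisfied either with or without weights. The variable and clause gadgets in Lemma~\ref{lem:groups} follow theirs. We add agents that enforce the intended behavior through envy within a group alone, which lets one reduction cover every conflict.

Minimizing the number of envious agents and other aggregate measures of envy in unweighted house allocation is studied in~\cite{KMS21,MMS24,HKR24}. Subsidies chosen by the algorithm are studied for house allocation in~\cite{Choo24,Dai24,Dai26}, and for weighted agents who receive bundles in~\cite{KE25}. For bundles of chores or mixed items, weighted envy-freeness up to one item is studied in~\cite{SHY24,Teh26}. We are not aware of earlier complexity results for WEF house allocation with negative utilities.

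\subsection{Organization of the Paper}

Section~\ref{sec:prelim} defines scales and conflicts. Section~\ref{sec:alg} treats families without conflicts, and Section~\ref{sec:hard} completes the dichotomy. Section~\ref{sec:chores} concerns approximation for chores. Open problems appear in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

There is a set $N$ of $n$ agents and a set $H$ of $m\ge n$ houses. Agent $i$ has utility $v_i(h)\in D$ for house $h$, where $D\subseteq\mathbb{R}$ is the set of permitted values. An allocation $\mathbf{A}=(A_i)_{i\in N}$ gives each agent one house, with no house used twice. Given weights $w_i>0$, it is \emph{weighted envy-free} (WEF) if $v_i(A_i)/w_i\ge v_i(A_j)/w_j$ for all $i,j\in N$. Logarithms are to base $2$ unless a base is shown.

\begin{definition}[Fair Allocation]
A \emph{scale} is a non-decreasing function $f:D\to\mathbb{R}$. When each agent $i$ has a scale $f_i$, an allocation $\mathbf{A}$ is \emph{fair} if
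\[
f_i(v_i(A_i))\ge f_j(v_i(A_j))\qquad\text{for all } i,j\in N.
\]
\end{definition}

The scales $f_i(x)=x/w_i$ give WEF allocations. The scales $f_i(x)=(x+p_i)/w_i$ give the WEF outcomes of~\cite[Definition~2.2]{Dai24} for a prescribed subsidy vector $(p_i)_{i\in N}$.

For a family $\mathcal{F}$ of scales, $\Fair(D,\mathcal{F})$ is the problem of deciding whether a fair allocation exists, on instances with utilities in $D$ and scales in $\mathcal{F}$. Neither set has to be finite. Only the relative order of the numbers $f_j(v_i(h))$ matters, and we assume that this order is given or can be computed in polynomial time. The problem is then in NP.

\begin{definition}[Conflict]\label{def:conflict}
Let $f$ and $g$ be scales.
\begin{itemize}
\item $f$ \emph{yields to} $g$ if there are $x,x'\in D$ with $g(x)\le f(x')<f(x)$.
\item $g$ \emph{contests} $f$ if there are $y,y'\in D$ with $f(y)\le g(y)$ and $g(y')<g(y)$.
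\end{itemize}
The ordered pair $(f,g)$ is a \emph{conflict} if both conditions hold.
\end{definition}

\begin{example}
Agents $1$ and $2$ have weight $2$, and agent $3$ has weight $1$. Their utilities for $(h_1,h_2,h_3)$ are $(-1,-2,-2)$, $(-2,-1,-2)$ and $(0,0,-1)$. The scales $f(x)=x/2$ and $g(x)=x$ form a conflict, with $(x,x',y,y')=(-1,-2,0,-1)$. Both $(h_3,h_2,h_1)$ and $(h_1,h_3,h_2)$ are WEF. So either heavy agent can receive her favorite house. They cannot both do so, since agent $3$ would then be envious.
\end{example}

In a bipartite graph between agents and houses, let $\Gamma(Z)$ be the set of neighbors of $Z\subseteq N$. The set $Z$ is a \emph{Hall violator} if $|\Gamma(Z)|<|Z|$. If no matching covers $N$, an inclusion-minimal Hall violator can be found in polynomial time~\cite[Lemma~2.1]{GSV19}.

\section{Computation of Fair Allocations without Conflicts}\label{sec:alg}

In this section, we solve $\Fair(D,\mathcal{F})$ for families $\mathcal{F}$ that contain no conflict.

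\paragraph{General Idea.}
As in~\cite{GSV19,Dai24}, we try to give every agent the best house that she could still receive, and use a minimal Hall violator to make progress when this fails. Here agents with different scales may compete for a house. This already happens for weights when a utility is zero, a case not covered by the proof of~\cite[Lemma~3.3]{Dai24}. We show that, without conflicts, an agent who gives way to a competitor must stay among the neighbors of the violator. Giving way therefore cannot resolve the violation.

\paragraph{The Algorithm.}
We keep a \emph{cap} $t_i$ on the scaled utility of each agent $i$. The houses \emph{available} to agent $j$ are
\[
H_j=\{h\in H: f_j(v_i(h))\le t_i\text{ for all } i\in N\}.
\]
The graph $G$ has an edge $(j,h)$ whenever $h\in H_j$ and $f_j(v_j(h))=t_j$. Both $H_j$ and $G$ are recomputed when the caps change.

\begin{algorithm}[htp]
\caption{Fair Allocations for Scales without Conflicts}\label{alg:exact}
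Set $t_i\gets\max_{h\in H}f_i(v_i(h))$ for all $i\in N$\;
\While{$G$ has no matching that covers $N$}{
Find a minimal Hall violator $Z$ of $G$\;
\ForEach{$i\in Z$}{
\lIf{no house $h$ has $f_i(v_i(h))<t_i$}{\Return ``no fair allocation''}
Lower $t_i$ to the largest value $f_i(v_i(h))$ that is below $t_i$\;
}}
\Return a matching of $G$ that covers $N$\;
\end{algorithm}

We call the caps \emph{valid} if $f_i(v_i(A_i))\le t_i$ for every fair allocation $\mathbf{A}$ and every agent $i$.

\begin{lemma}\label{lem:safe}
Suppose that $\mathcal{F}$ has no conflict, the caps are valid, and $Z$ is a minimal Hall violator of $G$. Then $f_i(v_i(A_i))<t_i$ for every fair allocation $\mathbf{A}$ and every $i\in Z$.
\end{lemma}
\begin{proof}
Fix a fair allocation $\mathbf{A}$. Fairness and validity give $A_j\in H_j$ for all $j$. Hence $(j,A_j)$ is an edge exactly when $f_j(v_j(A_j))=t_j$. It suffices to show that the set
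\[
Y=\{i\in Z: (i,A_i)\text{ is an edge, or } H_i\subseteq\Gamma(Z)\}
\]
is empty. Suppose that it is not. The agents of $Y$ hold $|Y|$ houses of $\Gamma(Z)$, and minimality gives $|\Gamma(Z\setminus Y)|\ge|Z\setminus Y|$. Since $|\Gamma(Z)|<|Z|$, there are $l\in Z\setminus Y$ and $j\in Y$ such that $(l,A_j)$ is an edge. As $(l,A_l)$ is not an edge,
\[
f_j(v_l(A_j))\le f_l(v_l(A_l))<t_l=f_l(v_l(A_j)).
\]
So $f_l$ yields to $f_j$, and therefore $f_j$ does not contest $f_l$. That is,
\begin{equation}\label{eq:nocontest}
\text{for each } y\in D,\quad f_j(y)<f_l(y)\ \text{ or }\ f_j(y)\text{ is the minimum of } f_j \text{ on } D.
\end{equation}

We first show that $H_l\subseteq H_j$. Take $h\in H_l$ and $i\in N$, and put $y=v_i(h)$. By~\eqref{eq:nocontest}, either $f_j(y)<f_l(y)\le t_i$, or $f_j(y)\le f_j(v_i(A_j))\le t_i$. Thus $h\in H_j$.

We next show that $H_j\subseteq\Gamma(Z)$. Since $j\in Y$, we may assume that $(j,A_j)$ is an edge. Put $y=v_j(A_j)$. From $A_j\in H_l$ we get $f_l(y)\le t_j=f_j(y)$, so $t_j$ is the minimum of $f_j$ by~\eqref{eq:nocontest}. Every $h\in H_j$ then has $f_j(v_j(h))=t_j$ and is a neighbor of $j$.

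Together these give $H_l\subseteq\Gamma(Z)$, which contradicts $l\notin Y$.
\end{proof}

\begin{theorem}\label{thm:easy}
If $\mathcal{F}$ has no conflict, Algorithm~\ref{alg:exact} solves $\Fair(D,\mathcal{F})$ in polynomial time. Any allocation that it returns is fair, and maximizes $f_i(v_i(A_i))$ over fair allocations for all agents $i$ simultaneously.
\end{theorem}
\begin{proof}
The initial caps are valid, and they stay valid by Lemma~\ref{lem:safe}. The same lemma shows that a negative answer is correct. A returned allocation satisfies $f_j(v_i(A_j))\le t_i=f_i(v_i(A_i))$ for all $i,j$. It is therefore fair, and it is best for every agent because the caps are valid. Each cap takes at most $m$ values, so there are at most $nm$ iterations.
\end{proof}

\section{Hardness in the Presence of Conflicts}\label{sec:hard}

We now show that any conflict makes the problem NP-complete. A conflict guarantees that certain envy between the two scales is absent, but it need not guarantee that any is present. Our reduction must therefore enforce its constraints using only envy between agents with the same scale.

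\subsection{Two Groups of Agents}

Suppose that the agents are split into groups $P$ and $Q$, and that each agent \emph{likes} a set of houses. An allocation has \emph{internal envy} if some agent does not like her own house but likes a house held by a member of her group.

\begin{lemma}\label{lem:groups}
From a 3-CNF formula one can construct, in polynomial time, a two-group instance with $m=n$ such that the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, some allocation has no internal envy and gives every agent of $Q$ a house that she likes.
\item[(b)] If the formula is unsatisfiable, every allocation has internal envy.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the formula have $r$ variables and $s$ clauses. Create two houses $h_P,h_Q$, houses $h_u,h_{\neg u}$ for each variable $u$, houses $h_{C,1},h_{C,2},h_{C,3}$ for each clause $C$, and $s+2$ \emph{plain} houses that nobody likes. The agents are as follows, where $\ell(C,k)$ is the $k$-th literal of $C$.
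\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l||l|l}
Group $Q$ & Liked houses & Group $P$ & Liked houses\\ \hline
$a_0$ & $h_Q$ & $b_0$ & $h_P$\\
 & & $b_1,b_2$ & $h_Q$\\
$a_u$ & $h_Q,h_u,h_{\neg u}$ & $b_u$ & $h_P,h_u,h_{\neg u}$\\
$a_C$ & $h_Q,h_{C,1},h_{C,2},h_{C,3}$ & $b_{C,k}$ $(k=1,2,3)$ & $h_{C,k},h_{\ell(C,k)}$
\end{tabular}
\end{center}
There are $2r+4s+4$ agents and equally many houses.

For (a), fix a satisfying assignment. Give $h_Q$ to $a_0$ and $h_P$ to $b_0$. For each variable $u$, give the house of its true literal to $a_u$ and the house of its false literal to $b_u$. For each clause $C$, choose $k$ with $\ell(C,k)$ true. Give $h_{C,k}$ to $a_C$, and give $h_{C,k'}$ to $b_{C,k'}$ for $k'\ne k$. All of these agents like their houses. The remaining agents are $b_1$, $b_2$ and one $b_{C,k}$ per clause, and they receive the plain houses. Every house that they like is held by $Q$, so there is no internal envy.

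For (b), suppose that an allocation has no internal envy. All houses are allocated. If $h_Q$ were held by $P$, then $b_1$ or $b_2$ would have internal envy. So it is held by $Q$. All agents of $Q$ like $h_Q$, so they all hold liked houses, and $a_0$ holds $h_Q$. No agent of $Q$ likes $h_P$, so it is held by $P$. Hence $b_0$ and all the $b_u$ hold liked houses, and $b_0$ holds $h_P$.

It follows that $a_u$ and $b_u$ hold $h_u$ and $h_{\neg u}$ in some order. Make true the literal whose house $a_u$ holds. Each $a_C$ holds some $h_{C,k}$, and then $b_{C,k}$ holds neither of her liked houses. So $h_{\ell(C,k)}$ is held by $Q$, which means that $\ell(C,k)$ is true. The formula is therefore satisfiable.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $D\subseteq\mathbb{R}$ and let $\mathcal{F}$ be a family of scales on $D$. If $\mathcal{F}$ contains a conflict, then $\Fair(D,\mathcal{F})$ is NP-complete, even with $m=n$, two fixed scales and at most four fixed utility values. Otherwise it can be solved in polynomial time.
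\end{theorem}
\begin{proof}
The second statement is Theorem~\ref{thm:easy}. Let $(f,g)$ be a conflict with witnesses $x,x',y,y'$. Monotonicity gives $x'<x$ and $y'<y$. In the instance of Lemma~\ref{lem:groups}, give the agents of $P$ the scale $f$, utility $x$ for liked houses and utility $x'$ for the others. Give the agents of $Q$ the scale $g$, utility $y$ for liked houses and utility $y'$ for the others.

Since $f(x')<f(x)$ and $g(y')<g(y)$, an allocation with internal envy is not fair. It remains to check that the allocation in Lemma~\ref{lem:groups}(a) is fair. Comparisons within a group are satisfied because there is no internal envy. An agent of $P$ has scaled utility at least $f(x')$, and assigns scaled value at most $g(x)\le f(x')$ to any house held by $Q$. An agent of $Q$ has scaled utility $g(y)$, and assigns scaled value at most $f(y)\le g(y)$ to any house held by $P$.
\end{proof}

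\subsection{Consequences for Weights and Subsidies}

\begin{corollary}[Weights]\label{cor:weights}
Let $\Omega$ be a finite set of positive weights and let $\rho=\max\Omega/\min\Omega$. Deciding whether a WEF allocation exists, with utilities in $D$ and weights in $\Omega$, is NP-complete if
\begin{enumerate}
\item[(a)] $D$ contains two distinct non-positive numbers, and numbers $0<x'<x$ with $x\le\rho x'$; or
\item[(b)] $D$ contains a non-negative number, and numbers $x'<x<0$ with $|x'|\le\rho|x|$.
\end{enumerate}
Otherwise it takes polynomial time. For unrestricted weights, the same holds with the two inequalities involving $\rho$ omitted.
\end{corollary}
\begin{proof}
Let $f(x)=x/w$ and $g(x)=x/w'$. Yielding means $x/w'\le x'/w<x/w$, which is impossible for $w=w'$. If $w<w'$, it is equivalent to $0<x'<x\le(w'/w)x'$, while contesting means $y'<y\le0$. If $w>w'$, yielding is equivalent to $x'<x<0$ and $|x'|\le(w/w')|x|$. Contesting then means $y\ge0$ and $y'<y$, and we may take $y'=x$. In both cases the conditions are weakest when the two weights are furthest apart.
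\end{proof}

\begin{corollary}[Prescribed Subsidies]\label{cor:subsidy}
Let $D=[0,\infty)$, and let the weight and subsidy of each agent come from a set of permitted pairs $(w,p)$. Deciding whether some allocation is WEF with these subsidies is NP-complete if two permitted pairs satisfy $w<w'$ and $p/w<p'/w'$. Otherwise it takes polynomial time.
\end{corollary}
\begin{proof}
The scales $(x+p)/w$ are continuous and strictly increasing. So $(f,g)$ is a conflict exactly when $f>g$ at some positive point and $f\le g$ at another. For two affine functions, this holds in one of the two orders exactly when they cross at a positive point. That happens exactly when one of them has a strictly smaller slope and a strictly larger intercept.
\end{proof}

The last row of Table~\ref{tab:results} comes from $f(x)=x$ and $g(x)=(x+1)/2$, with $(x,x',y,y')=(3,2,1,0)$.

With non-negative utilities and no subsidies there is no conflict. However, two nearly equal weights come close enough to one to rule out approximation.

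\begin{corollary}[Minimizing Weighted Envy]\label{cor:additive}
It is NP-hard to approximate
\[
\min_{\mathbf{A}}\ \max_{i,j\in N}\left(\frac{v_i(A_j)}{w_j}-\frac{v_i(A_i)}{w_i}\right)
\]
within a factor $2^n$, even with $m=n$, non-negative integer utilities, and two distinct weights given in the input.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:groups} and put $B=2^n+1$. Agents of $P$ have weight $B$, utility $B(B+1)$ for liked houses and utility $B^2$ for the others. Agents of $Q$ have weight $B+1$, utility $B+1$ for liked houses and utility $0$ for the others. In the allocation of part (a), agents of $P$ have no weighted envy, and agents of $Q$ have at most $(B+1)/B-1=1/B$. In either group, internal envy amounts to weighted envy $1$.
\end{proof}

\section{Approximate Weighted Envy-Freeness for Chores}\label{sec:chores}

In this section, we write $c_i(h)=-v_i(h)\ge0$ for the cost of a chore, and $\rho=\max_iw_i/\min_iw_i$. Costs and weights are rational.

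\begin{definition}[$\alpha$-WEF]
For $\alpha\ge1$, an allocation $\mathbf{A}$ is \emph{$\alpha$-WEF} if $c_i(A_i)/w_i\le\alpha\, c_i(A_j)/w_j$ for all $i,j$. It is \emph{$\alpha$-EF} if $c_i(A_i)\le\alpha\, c_i(A_j)$ for all $i,j$. An algorithm \emph{achieves factor $\alpha$} if it returns an $\alpha$-WEF allocation on every instance that has a WEF allocation.
\end{definition}

Every WEF allocation is $\rho$-EF, and every $\alpha$-EF allocation is $\alpha\rho$-WEF.

\subsection{As Many Houses as Agents}

\begin{theorem}\label{thm:square}
For $m=n$, factor $\rho$ can be achieved in polynomial time. For each rational $\rho>1$, no polynomial-time algorithm achieves a factor $\alpha<\rho$ unless $\mathrm{P}=\mathrm{NP}$, even with $m=n$, weights in $\{1,\rho\}$ and costs in $\{0,1,\rho\}$.
\end{theorem}
\begin{proof}
Let $\mu_i=\min_hc_i(h)$ and $w_{\min}=\min_jw_j$. Since every house is allocated, a WEF allocation has $c_i(A_i)/w_i\le\mu_i/w_{\min}$ for all $i$. We can find an allocation with this property by bipartite matching. It is $\rho$-WEF, because $\mu_i/w_{\min}\le\rho\, c_i(A_j)/w_j$ for all $j$.

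For the lower bound, apply the reduction of Theorem~\ref{thm:dichotomy} to $f(x)=x/\rho$ and $g(x)=x$, with $(x,x',y,y')=(-1,-\rho,0,-1)$. A satisfiable formula gives a WEF allocation. For an unsatisfiable formula, every allocation has internal envy. Some agent then compares cost $\rho$ with cost $1$, or cost $1$ with cost $0$, at equal weights. So no allocation is $\alpha$-WEF.
\end{proof}

\subsection{A Lower Bound with Spare Houses}

We first show that light agents with zero costs let exact weighted envy-freeness simulate approximate envy-freeness.

\begin{lemma}\label{lem:guards}
Given an unweighted chore instance $\mathcal{J}$ and rationals $\rho>1$ and $\alpha\ge1$, one can construct in polynomial time a chore instance $\mathcal{I}$ with weights in $\{1,\rho\}$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\mathcal{J}$ has a $\rho$-EF allocation, then $\mathcal{I}$ has a WEF allocation.
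\item[(b)] If $\mathcal{I}$ has an $\alpha$-WEF allocation, then $\mathcal{J}$ has an $\alpha\rho$-EF allocation.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{J}$ have $n$ agents and costs $c_i$, and choose $B>\alpha\rho\max_{i,h}c_i(h)$. Replace each house $h$ by $n$ \emph{copies} $e(i,h)$, one for each original agent $i$. For each $h$, add $n-1$ agents, the \emph{guards} of $h$, and $n-1$ \emph{rest houses}.
\begin{itemize}
\item Original agent $i$ has weight $\rho$. Her cost is $c_i(h)$ for each of her own copies $e(i,h)$, and $B$ for every other house.
\item A guard of $h$ has weight $1$. Her cost is $0$ for the copies of $h$, $1$ for all rest houses, and $\rho$ for every other house.
\end{itemize}

For (a), let $\mathbf{A}$ be $\rho$-EF. Give $e(i,A_i)$ to $i$, and give the other copies of $A_i$ to its guards. Give rest houses to the remaining guards. A guard with cost $0$ envies nobody. If a guard of $h$ holds a rest house, then no copy of $h$ is allocated, and all allocated rest houses are held by guards. So she sees a weighted cost of at least $1$ for every agent. Original agent $i$ has weighted cost $c_i(A_i)/\rho$. Any other allocated house either costs her $B$, or is a copy $e(i,A_j)$ held by a guard. The weighted cost that she sees is at least $B/\rho$ in the first case, and is $c_i(A_j)\ge c_i(A_i)/\rho$ in the second. So the allocation is WEF.

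For (b), an $\alpha$-WEF allocation has two properties.
\begin{enumerate}
\item[(i)] If a copy of $h$ is allocated, all guards of $h$ have cost $0$, and so hold copies of $h$.
\item[(ii)] If $e(i,h)$ is allocated, agent $i$ has cost at most $\alpha\rho\, c_i(h)<B$, and so holds one of her own copies.
\end{enumerate}
There are more agents than rest houses, so some copy is allocated. By (ii), some original agent holds a copy of some house $h$. By (i), all $n$ copies of $h$ are allocated. By (ii) again, every original agent $i$ holds one of her own copies, say $e(i,A_i)$. By (i), the houses $A_i$ are distinct and all their copies are allocated. Finally, (ii) gives $c_i(A_i)\le\alpha\rho\, c_i(A_j)$ for all $i,j$.
\end{proof}

\paragraph{The Grid.}
Fix an integer $K\ge1$. The \emph{grid} is the set $\{1,\dots,2K\}^K$, which has $R=(2K)^K$ points. For $1\le t\le K$, a \emph{$t$-line} is a set of $2K$ points that agree outside coordinate $t$. There are $K(2K)^{K-1}=R/2$ lines in total. Given a point $o$, called the \emph{origin}, define the disjoint sets
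\[
X_t=\{z: z_r\ne o_r\text{ for all } r\le t,\ \ z_r=o_r\text{ for all } r>t\},\qquad 0\le t\le K.
\]
In particular, $X_0=\{o\}$.

\begin{lemma}\label{lem:grid}
For each $1\le t\le K$, assign to every point of $X_{t-1}$ the $t$-line through it. Then no line is assigned twice, and every assigned $t$-line is contained in $X_{t-1}\cup X_t$.
\end{lemma}
\begin{proof}
Changing coordinate $t$ of a point $z\in X_{t-1}$ gives a point of $X_t$. So $z$ is the only point of $X_{t-1}$ on its $t$-line, and all the other points lie in $X_t$.
\end{proof}

We reduce from the following theorem of Dinur et al.~\cite{DFKRS11}; see also~\cite[Theorem~1.5]{DHK15}.

\begin{theorem}[\cite{DFKRS11}]\label{thm:pcp}
For every $\gamma\in(0,1)$ there are a constant $q$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula of size $\nu$ to a list of constraints, each on at most $q$ variables, over an alphabet $\Sigma$ of size $\nu^{O(1)}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise every assignment satisfies at most a fraction $\delta=2^{-(\log\nu)^\gamma}$ of them.
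\end{theorem}

We also use the hash functions of Carter and Wegman~\cite{CW79}. They form a family $\mathcal{H}$ of maps from $\Sigma$ to the grid, constructible in time polynomial in $|\Sigma|$ and $R$, such that any two distinct symbols collide under at most a $1/R$ fraction of the maps. Among any $R$ symbols, some map thus has at most $(R-1)/2$ colliding pairs. Consequently,
\begin{equation}\label{eq:hash}
\text{if }\Lambda\subseteq\Sigma\text{ and }|\Lambda|\ge R,\text{ then }|\varphi(\Lambda)|>R/2\text{ for some }\varphi\in\mathcal{H}.
\end{equation}

\paragraph{The Instance.}
We build an unweighted instance $\mathcal{J}$ from the constraints. Each agent assigns each house a \emph{level} $\lambda\in\{0,\dots,K+1\}$, and her cost for it is $\rho^\lambda$. All levels not specified below are $K+1$.
\begin{itemize}
\item For each constraint $C$ and each assignment $\sigma$ to its variables that satisfies it, there is a \emph{constraint house} $(C,\sigma)$. Let $M$ be the number of these houses. Each constraint $C$ has a \emph{selector} agent, for whom all houses $(C,\sigma)$ have level $0$.
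\item For each variable $u$ and each $\varphi\in\mathcal{H}$, there are $M+1$ separate grids of type $(u,\varphi)$. Each grid has an agent for every point, a house for every line, and $R$ plain houses. For the agent at point $z$, the $t$-line through $z$ in her grid has level $t$. A constraint house $(C,\sigma)$ has level $0$ for her if $u$ occurs in $C$ and $\varphi(\sigma(u))=z$.
\item Let $m_0$ be the number of houses so far. There are $m_0+1$ \emph{anchor agents} and $m_0+1$ \emph{anchor houses}. Every anchor house has level $0$ for all anchor agents and all selectors.
\end{itemize}

\begin{lemma}\label{lem:yes}
If some assignment satisfies all constraints, then $\mathcal{J}$ has a $\rho$-EF allocation.
\end{lemma}
\begin{proof}
Let $\tau$ be such an assignment. Give the anchor houses to the anchor agents, and give $(C,\tau|_C)$ to the selector of $C$. These agents are at level $0$. In each grid of type $(u,\varphi)$, take the origin $o=\varphi(\tau(u))$ and allocate lines as in Lemma~\ref{lem:grid}. The other agents of the grid receive plain houses.

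The agent at $o$ holds a house of level $1$. No other agent of the grid assigns level $0$ to an allocated house. For $1\le t\le K$, an agent in $X_t$ holds a house of level $t+1$, and by Lemma~\ref{lem:grid} every allocated house has level at least $t$ for her. For the remaining agents of the grid, every allocated house has level $K+1$. So nobody is more than one level above her best allocated house.
\end{proof}

\begin{lemma}\label{lem:no}
If $\mathcal{J}$ has a $\rho^K$-EF allocation, then some assignment satisfies at least a fraction $R^{-q}$ of the constraints.
\end{lemma}
\begin{proof}
In such an allocation, an agent who assigns level $0$ to some allocated house must hold a house of level at most $K$. There are more than $m_0$ agents, so some anchor house is allocated. All anchor agents then hold anchor houses, and they exhaust them. Hence the selector of each constraint $C$ holds a house $(C,\sigma_C)$. For each variable $u$, let $\Lambda_u=\{\sigma_C(u): u\text{ occurs in } C\}$.

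Suppose that $|\Lambda_u|\ge R$ for some $u$, and choose $\varphi$ by~\eqref{eq:hash}. Among the $M+1$ grids of type $(u,\varphi)$, there is one in which no agent holds a constraint house. In this grid, every agent at a point of $\varphi(\Lambda_u)$ assigns level $0$ to an allocated house, so she must hold a line of the grid. There are more than $R/2$ such agents and only $R/2$ lines, a contradiction.

Thus $|\Lambda_u|<R$ for all $u$. We finish with the standard random choice from lists. For each variable $u$ that occurs in a constraint, choose a value from $\Lambda_u$ uniformly and independently. The result agrees with any given $\sigma_C$ with probability at least $R^{-q}$, and the lemma follows by averaging.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a rational $\rho>1$ and $\epsilon\in(0,1)$. For chores with weights in $\{1,\rho\}$, it is NP-hard to distinguish instances that have a WEF allocation from instances that have no $\rho^{(\log n)^{1-\epsilon}}$-WEF allocation.
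\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:pcp} with $\gamma=1-\epsilon/3$, and let $K=\lceil(\log\nu)^{1-2\epsilon/3}\rceil$. Then $\log R^q=qK\log(2K)=o((\log\nu)^\gamma)$. So for large $\nu$ we have $R^{-q}>\delta$ and $R\le\nu$. Build $\mathcal{J}$, and apply Lemma~\ref{lem:guards} with $\alpha=\rho^{K-1}$ to obtain $\mathcal{I}$. This takes polynomial time.

If the formula is satisfiable, $\mathcal{I}$ has a WEF allocation by Lemmas~\ref{lem:yes} and~\ref{lem:guards}(a). Otherwise it has no $\rho^{K-1}$-WEF allocation, by Lemmas~\ref{lem:no} and~\ref{lem:guards}(b). Since $\mathcal{I}$ has $n\le\nu^{O(1)}$ agents, $K-1\ge(\log n)^{1-\epsilon}$ for large $\nu$.
\end{proof}

\subsection{An Upper Bound with Spare Houses}

Finally, we show that the exponent in Theorem~\ref{thm:lower} cannot be raised beyond $O(\log n)$ unless $\mathrm{P}=\mathrm{NP}$. Put $\beta=4/3$, $L=\lfloor\log_\beta n\rfloor+1$ and $K=2L$, so that $\beta^L>n$.

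Let $U\subseteq H$ be the houses not yet discarded, with $|U|\ge n$, and let $\mu_i=\min_{h\in U}c_i(h)$. For $h\in U$, define the level
\[
\lambda_i(h)=\min\bigl(\{K\}\cup\{t\in\mathbb{Z}_{\ge0}: c_i(h)\le\rho^t\mu_i\}\bigr).
\]
Every agent has a house of level $0$. Every $\rho$-EF allocation $\mathbf{A}$ that uses only houses of $U$ satisfies
\begin{equation}\label{eq:step}
\lambda_i(A_i)\le\lambda_i(A_j)+1\qquad\text{for all } i,j\in N.
\end{equation}
Let $G_U$ be the graph that joins agent $i$ to house $h\in U$ when $\lambda_i(h)<K$.

\begin{lemma}\label{lem:discard}
If $G_U$ has no matching that covers $N$, one can find in polynomial time a non-empty set of houses in $U$, none of which is used by any $\rho$-EF allocation within $U$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $Z$ be a Hall violator of $G_U$ and let $T_0=\Gamma(Z)$. Since $|T_0|<n\le|U|$, we may define
\[
\theta_i(T)=\min_{h\in U\setminus T}\lambda_i(h)\qquad\text{for } T\subseteq T_0.
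\]
Note that $\theta_i(T_0)=K$ for $i\in Z$. Set $a_{i,0}=1$ for $i\in Z$ and $a_{i,0}=0$ otherwise. For $r=1,\dots,L$, let $T_r$ maximize
\[
\Phi_r(T)=\sum_{i\in N}\min\bigl\{a_{i,r-1},\,\beta^{\theta_i(T)-K+r}\bigr\}-|T|
\]
over $T\subseteq T_{r-1}$, and set $a_{i,r}=\min\{a_{i,r-1},\beta^{\theta_i(T_r)-K+r}\}$. We return $T_L$.

Each maximization takes polynomial time. Indeed, the $i$-th summand is non-decreasing in $\theta_i(T)$, and $\theta_i(T)\ge t$ holds exactly when $T$ contains $\{h\in U:\lambda_i(h)<t\}$. Up to an additive constant, $\Phi_r$ therefore pays a non-negative reward for containing each of $nK$ given sets, and charges $1$ per house. This is a maximum closure problem, which is solved by one minimum cut~\cite{Pic76}.

\emph{The set is non-empty.} For $0\le r\le L$ we have
\begin{equation}\label{eq:abound}
a_{i,r}\le\min\bigl\{1,\beta^{\theta_i(T_r)-K+r}\bigr\}.
\end{equation}
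Hence, for $r\ge1$,
\[
\sum_ia_{i,r}-|T_r|=\Phi_r(T_r)\ge\Phi_r(T_{r-1})=\sum_ia_{i,r-1}-|T_{r-1}|.
\]
It follows that $\sum_ia_{i,L}-|T_L|\ge|Z|-|T_0|\ge1$. If $T_L$ were empty, then $\theta_i(T_L)=0$ for all $i$, and~\eqref{eq:abound} would give $\sum_ia_{i,L}\le n\beta^{-L}<1$. So $T_L\ne\emptyset$.

\emph{The set is unused.} Let $\mathbf{A}$ be a $\rho$-EF allocation whose set of houses is $S\subseteq U$. Define
\[
\ell_i=\min_{h\in S}\lambda_i(h),\qquad b_{i,r}=\beta^{\ell_i-K+r},\qquad I_r=\{i: A_i\in T_r\},\qquad W_r=\sum_{i\in I_r}\min\{1,b_{i,r}\}.
\]
We claim that $W_r\le\frac49W_{r-1}$ for $1\le r\le L$. Write $x^+=\max\{x,0\}$. Since $\theta_i(T_r\setminus S)=\min\{\theta_i(T_r),\ell_i\}$ and $|T_r\cap S|=|I_r|$, the inequality $\Phi_r(T_r)\ge\Phi_r(T_r\setminus S)$ reads
\[
|I_r|\le\sum_{i\in N}(a_{i,r}-b_{i,r})^+.
\]
Each term is at most $1-\min\{1,b_{i,r}\}$. Using this bound for $i\in I_r$ gives
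\begin{equation}\label{eq:outside}
W_r\le\sum_{i\notin I_r}(a_{i,r}-b_{i,r})^+.
\end{equation}

Consider an agent $i\notin I_r$ with $a_{i,r}>b_{i,r}$. Since $A_i\notin T_r$, inequality~\eqref{eq:step} gives $\theta_i(T_r)\le\lambda_i(A_i)\le\ell_i+1$. By~\eqref{eq:abound}, $a_{i,r}\le\beta b_{i,r}$, and so
\[
a_{i,r}-b_{i,r}\le(\beta-1)b_{i,r}=\tfrac49b_{i,r-1}.
\]
Here $b_{i,r-1}<b_{i,r}<a_{i,r}\le1$. Moreover,
\[
\beta^{\ell_i-K+r}=b_{i,r}<a_{i,r}\le a_{i,r-1}\le\beta^{\theta_i(T_{r-1})-K+r-1}.
\]
This gives $\lambda_i(A_i)\le\ell_i+1<\theta_i(T_{r-1})$, and hence $i\in I_{r-1}$. So every positive term of~\eqref{eq:outside} is at most $4/9$ of the same agent's term in $W_{r-1}$, which proves the claim.

As $W_0\le n<\beta^L$, we obtain $W_L<(16/27)^L<\beta^{-L}$. Any agent of $I_L$ would contribute at least $\beta^{-L}$ to $W_L$. Therefore $I_L=\emptyset$.
\end{proof}

\begin{theorem}\label{thm:upper}
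For chores with arbitrary weights and any $m\ge n$, factor $\rho^{5\log n+2}$ can be achieved in polynomial time.
\end{theorem}
\begin{proof}
Start with $U=H$. While $|U|\ge n$ and $G_U$ has no matching that covers $N$, discard the houses given by Lemma~\ref{lem:discard} and recompute the levels. There are at most $m$ iterations. If a WEF allocation exists, it is $\rho$-EF, so none of its houses is ever discarded. The process then ends with a matching $\mathbf{A}$ of $G_U$ that covers $N$. For all $i,j$ we have $c_i(A_i)\le\rho^{K-1}\mu_i\le\rho^{K-1}c_i(A_j)$. Thus $\mathbf{A}$ is $\rho^K$-WEF, and $K\le2\log_{4/3}n+2\le5\log n+2$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Assuming $\mathrm{P}\ne\mathrm{NP}$, the polynomial-time result of Dai et al.~\cite{Dai24} extends to precisely those utility values and monotone scales that have no conflict. Chores with positive costs qualify. Allowing zero costs makes the problem hard even to approximate, with threshold $\rho$ when $m=n$, and with an exponent of $\rho$ between $(\log n)^{1-\epsilon}$ and $O(\log n)$ in general.

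The exact order of this exponent remains open. A grid of depth $K$ has $(2K)^K$ agents, so a lower bound above $\log n/\log\log n$ would need a different gadget. The reduction also uses many light agents, and it would be interesting to settle the complexity when only a few agents have zero-cost chores. Another direction is to find the corresponding dichotomy when each agent compares herself only with her neighbors in a social network.

\end{document}
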